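# Vote Copying under Integrity Constraints: How Long Liquid Democracy Takes to Stabilize

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper determines the worst-case duration of the individually rational vote-copying process that Christoff and Grossi proposed for liquid democracy. Their stabilization theorem states that, if all delegation cycles are unanimous, the process ends within $k$ rounds, where $k$ bounds the length of delegation paths. We show that this bound fails for every constraint that makes issues interdependent. For a fixed constraint, $k\ge4$ and $n>2k$ voters, the worst case is $k$, $2k-1$, $\Theta(n)$ or $\Theta(nk)$, and we characterize the constraints of each kind. For path-connected agendas we also find the leading constant. As $k$ and $n/k$ grow, the worst case is asymptotic to $\tau nk$, where $\tau$ is the fractional number of issues needed to determine an opinion.

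## 1 Introduction

In liquid democracy a voter may name a trustee for each issue, and that trustee may name another. When the issues are logically connected, the votes inherited from different trustees can contradict each other. Christoff and Grossi [5] proposed to avoid this by treating delegation as repeated copying. In each round every voter reads the current votes of her trustees. She adopts them if they are jointly consistent, and otherwise keeps her ballot. Votes are counted once nobody changes any more.

How long does this take? Theorem 3 of [5] assumes that the members of each delegation cycle agree on the issue they delegate. It concludes that the process stabilizes within $k$ rounds, where $k$ is the largest diameter of the delegation graph of an issue. The process does stabilize, but the time bound is incorrect. A voter can be kept waiting on one issue by a trustee who is herself waiting on another, and no single delegation graph limits the length of such a chain.

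We find the bounds that should replace it. Outside three explicit families of constraints, $n$ voters can need $\Theta(nk)$ rounds (for $k\ge4$ and $n>2k$). For rankings of three or more alternatives, encoded by $m$ pairwise comparisons, the worst case is $(1-o(1))\,mnk$ as $k$ and $n/k$ grow. Since $mnk$ also bounds the total number of vote changes, simultaneous updating gives asymptotically no speed-up there.

**Context.** Inconsistent delegation has since been studied for rankings [3], budgets [9] and general constraints [6], mainly through procedures that repair ballots or delegations. Termination of other constrained diffusion processes is studied in [1, 2], and [14] bounds the convergence time of an asynchronous process on rankings. For majority dynamics on one issue, convergence is PSPACE-complete on directed networks [4] and can take nearly quadratic time on undirected ones [8]. We know of no earlier published correction of the bound in [5].

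Several of our ideas have precedents. Sending many waves along one path is also the idea behind the lower bound of [8]. Under the constraint $p\leftrightarrow q$ a voter acts as a Muller C-element [10], and our queues resemble the pipelines built from such elements [13]. The bundles of Section 4 extend dual-rail encoding, as used in [4]. The proof of Lemma 2 uses standard comparability arguments from threshold logic [11].

**Outline.** Section 2 recalls the process, and gives a counterexample and a correct upper bound. Section 3 classifies all constraints by stabilization time. Section 4 shows that the upper bound is asymptotically exact on every path-connected agenda. Section 5 concludes. Proofs are collected in the appendix.

## 2 Boolean DeGroot Processes

### 2.1 Opinions, Trustees and Updates

Let $N$ be a finite set of agents, $\mathbf P$ a set of $m\ge1$ issues, and $\gamma$ a satisfiable propositional formula over $\mathbf P$. A valuation in $\{0,1\}^{\mathbf P}$ is *consistent*, or a *model*, if it satisfies $\gamma$. An issue with the same value in all models plays no role in what follows. **We assume throughout that $\gamma$ has no such constant issue.**

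An *instance* gives each agent $i$ a consistent initial opinion $O_i^0$ and, for each issue $p$, a trustee $R_p(i)\in N$. If $R_p(i)=i$, she is a *guru* on $p$. A *guru*, without qualification, is a guru on all issues.

**Definition 1** ([5]). The *proposal* of $i$ at time $t$ is the valuation $Y_i^t$ with $Y_i^t(p)=O^t_{R_p(i)}(p)$. The individually rational Boolean DeGroot process (BDP) is given by

$$
O_i^{t+1}=\begin{cases}Y_i^t&\text{if }Y_i^t\text{ is consistent,}\\ O_i^t&\text{otherwise.}\end{cases}
$$

In the second case $i$ is *blocked* at time $t$.

The displayed definition in [5] omits the time index in the consistency test. We test the current opinions, as is needed to keep ballots consistent.

### 2.2 Depth and Stabilization Time

Iterating $R_p$ from $i$ leads to a cycle, possibly a loop. The number of steps needed to reach it is the *depth* $d_p(i)$. The depth of an instance is $\max_{p,i}d_p(i)$.

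An instance is *cycle-unanimous* if, for every $p$, the agents on each $R_p$-cycle initially agree on $p$. It is *acyclic* if all cycles are loops. All our lower bounds use acyclic instances. Their depth equals the largest finite directed distance in a delegation graph, and ignoring directions at most doubles that distance.

An agent *changes at time $t$* if $O_i^t\ne O_i^{t-1}$. The *stabilization time* is the last time at which some agent changes, or $0$ if there is none.

**Definition 2.** $T_\gamma(n,k)$ is the largest stabilization time of a cycle-unanimous instance with at most $n$ agents and depth at most $k$.

Constants in asymptotic notation may depend on $\gamma$, but on nothing else.

**Example 1.** Let $\gamma=s\vee(p\wedge q)$, and write opinions in the order $s,p,q$. Agent $0$ is a guru with opinion $011$. Agents $1,\dots,n-1$ start with $100$. Agent $j\ge1$ trusts $j-1$ on $p$ if $j$ is odd, and on $q$ if $j$ is even. On the other two issues she trusts agent $0$.

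Each delegation graph is a tree of depth at most $2$. Agent $1$ adopts $011$ at time $1$. The proposal of agent $j\ge2$ is $001$ or $010$, hence inconsistent, until $j-1$ has adopted $011$. So $j$ changes at time $j$, and $T_\gamma(n,2)\ge n-1$.

This contradicts the bound of [5, Theorem 3]. The proof there is an induction on $\max_p d_p(i)$, but that quantity need not be smaller for the trustees of $i$.

### 2.3 First Results

**Definition 3.** The *fractional dimension* of $\gamma$ is

$$
\tau(\gamma)=\min\Big\{\sum_p w_p\;:\;w\ge0,\ \sum_{p:\,x(p)\ne y(p)}w_p\ge1\text{ for all distinct models }x,y\Big\}.
$$

With weights in $\{0,1\}$, this would be the least number of issues whose values determine a consistent opinion. In particular $1\le\tau(\gamma)\le m$.

**Proposition 1.** *Every cycle-unanimous instance stabilizes, and $T_\gamma(n,k)\le\tau(\gamma)\,nk$.*

Two issues already suffice for the order $nk$.

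**Proposition 2.** *For all integers $H,K\ge1$ we have $T_{p\leftrightarrow q}(2H+2K+2,\,K+3)\ge HK$. Moreover, $T_{p\leftrightarrow q}(n,k)\le n\lceil k/2\rceil$.*

## 3 A Classification of Constraints

### 3.1 Releases and Minors

Agent $i$ *releases* a literal $a$ at time $t\ge2$ if both $Y_i^{t-2}$ and $Y_i^{t-1}$ satisfy $a$, the first is inconsistent, and the second is consistent. Every late change can be traced to a release.

**Lemma 1.** *In a cycle-unanimous instance, suppose that a literal $a$ on issue $p$ becomes true for $i$ at a time $t>d_p(i)$. Then some agent releases $a$ at a time in $[t-d_p(i)+1,\,t]$.*

A constraint $\gamma'$ over $\mathbf P'$ is a *minor* of $\gamma$ (cf. [12]) if, up to equivalence, it arises by replacing each issue of $\gamma$ with a constant or a literal over $\mathbf P'$, with every issue of $\mathbf P'$ used.

An instance for $\gamma'$ then gives an instance for $\gamma$. Translate opinions by the substitution, let each issue inherit the trustees of the issue replacing it, and make everybody a guru on the issues replaced by constants. The agents, depth and stabilization time are unchanged. Hence

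$$T_\gamma(n,k)\ge T_{\gamma'}(n,k).\tag{1}$$

Call $\gamma$ *elementary* if it is equivalent to one of the following, where all literals are on distinct issues:

- the tautology $\top$;
- a *clause*, that is, a disjunction of at least two literals;
- an *extended clause* $C\vee D$, where $C$ is a disjunction of at least one literal and $D$ is a conjunction of at least two.

Not every issue needs to occur in the formula.

**Lemma 2.** *Every non-elementary constraint has one of the following as a minor:*

$$p\leftrightarrow q,\qquad \gamma_1=(p\wedge q)\vee(q\wedge r)\vee(p\wedge r),\qquad \gamma_2=s\vee\big(q\wedge(p\vee r)\big).$$

**Lemma 3.** *For $\gamma\in\{\gamma_1,\gamma_2\}$ and all integers $H,K\ge1$, we have $T_\gamma(9HK+2,\,3K+1)\ge HK^2$.*

### 3.2 Four Regimes

**Theorem 1.** *Fix a constraint $\gamma$ without constant issues. For $k\ge4$ and $n>2k$:*

1. *if $\gamma$ is a tautology, then $T_\gamma(n,k)=k$;*
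2. *if $\gamma$ is equivalent to a clause, then $T_\gamma(n,k)=2k-1$;*
3. *if $\gamma$ is equivalent to an extended clause, then $T_\gamma(n,k)=\Theta(n)$;*
4. *in every other case, $T_\gamma(n,k)=\Theta(nk)$.*

The bound $k$ thus holds only for independent issues. A bound that does not depend on the size of the electorate exists only in the first two cases.

**Example 2.** Every elementary constraint is entailed by a single literal. So case 4 contains the constraint $r\leftrightarrow(p\wedge q)$ of the discursive dilemma. It also contains the budget constraint "fund at most $h$ of $m$ projects" for $1\le h\le m-2$.

## 4 Path-Connected Agendas

A literal $b$ *conditionally entails* a literal $a$ if, given $\gamma$, some set $Z$ of literals is consistent with $b$, is consistent with $\neg a$, and together with $b$ entails $a$. The agenda of $\gamma$ is *path-connected* if a chain of conditional entailments leads from every literal to every other one. This condition is familiar from impossibility theorems in judgment aggregation [5, 7]. We assume it in Sections 4.1–4.3.

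To match Proposition 1, almost all agents must change about $\tau(\gamma)k$ times, and they must do so essentially one at a time. We arrange them in a long line and send opinions along it one after another. The line is much longer than the permitted depth, so it is interrupted by *repeaters*, which pass on a vote while resetting its depth. The repeaters share a few control signals, which are timed by the line itself.

### 4.1 Links

Let $a,b$ be literals on different issues. There is a *link* $a\to b$ if:

- some model $y$ satisfies $a\wedge b$ and becomes inconsistent when the issue of $a$ is flipped; and
- some model $x$ satisfies $\neg a\wedge\neg b$.

The link is *loose* if, in addition, some model $x'$ satisfies $a\wedge\neg b$.

**Lemma 4.** *On a path-connected agenda:*

1. *the links form a strongly connected digraph on the $2m$ literals, and some link is loose;*
2. *for every issue $p$ there are literals $a,a'$ on two different issues other than $p$, and models $y\models p\wedge a$ and $y'\models\neg p\wedge a'$, such that flipping $a$ in $y$ and flipping $a'$ in $y'$ both give inconsistent valuations.*

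### 4.2 Signals

A *signal* is a map $\sigma:\mathbb N\to\{0,1\}$ with finitely many changes. Its delay by $d$ is $\sigma^{+d}(t)=\sigma(\max\{t-d,0\})$. The *step at $t$* is the signal whose only change is from $0$ to $1$ at time $t$.

An agent *carries* $\sigma$ on a literal $a$ if her opinion satisfies $a$ exactly when $\sigma=1$. The depth of this carrier is her depth on the issue of $a$. A *bundle* for $\sigma$ consists of a carrier of $\sigma$ on each literal, and its depth is the largest depth of these carriers. A bundle for $\sigma$ also serves as a bundle for $1-\sigma$. We include one guru for each model, so constant signals have bundles of depth $0$.

Put $\delta=4m$ and $\rho=\delta+1$. The next lemma produces a signal at a cost of one unit of depth per change.

**Lemma 5** (Synthesis). *Let $\sigma$ change at times $t_1<\dots<t_c$, where $t_1>\rho$ and consecutive times differ by at least $\rho$. Suppose bundles of depth $O(1)$ are given for the steps at the times $t_j-j\rho$. Then $O(c)$ further agents provide a bundle for $\sigma$ of depth at most $c$. They have depth at most $c+O(1)$ on every issue.*

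**Lemma 6** (Repeaters). *Fix an issue $p$, a value $v$, and times $e_1<\dots<e_c$ more than $\rho$ apart. There are five control signals, each changing at most $c+1$ times and only at times $e_j$ or $e_j+\rho$, with the following property.*

*Let $\sigma$ be any signal with $\sigma(0)=v$ whose change times $t_1<\dots<t_c$ satisfy $t_j+\rho\le e_j$ and, for $j<c$, $e_j+\rho<t_{j+1}$. Suppose we are given a carrier of $\sigma$ on $p$ of depth $d$, and bundles of depth at most $\Delta$ for the control signals. Then $O(1)$ further agents provide a carrier of $\sigma^{+\rho}$ on $p$ of depth at most $\Delta+1$. They have depth at most $\max\{d,\Delta\}+O(1)$ on every issue.*

The depth of the output does not depend on $d$, and the control signals do not depend on the exact times $t_j$.

### 4.3 The Leading Constant

**Theorem 2.** *For every constraint $\gamma$ with a path-connected agenda there is a constant $c_\gamma$ such that, for all $n,k\ge1$,*

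$$\Big(1-\frac{c_\gamma}{\sqrt k}-\frac{c_\gamma k}{n}\Big)\,\tau(\gamma)\,nk\;\le\;T_\gamma(n,k)\;\le\;\tau(\gamma)\,nk .$$

*In particular, $T_\gamma(n,k)\sim\tau(\gamma)\,nk$ when $k\to\infty$ and $n/k\to\infty$.*

**Example 3.** The agenda of strict rankings of $h\ge3$ alternatives is path-connected [7]. Each of its $m=\binom h2$ issues is the only difference between some two rankings, so $\tau=m$. The worst case is asymptotic to $\binom h2nk$.

**Example 4.** Suppose exactly $h$ of $m\ge3$ candidates must be accepted, where $0<h<m$. For $p\ne q$, the literal $p$ conditionally entails $\neg q$, and $\neg p$ conditionally entails $q$. So the agenda is path-connected. Distinct models differ on at least two issues, and every pair of issues occurs as a difference. Hence $\tau=m/2$, and the worst case is asymptotic to $mnk/2$.

Path-connectedness cannot be weakened to non-elementarity. The constraint $p\leftrightarrow q$ has $\tau=1$, whereas by Proposition 2 its worst case is asymptotic to $nk/2$.

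### 4.4 Consequences for Counting Votes

The delay affects the outcome of the election. Take any of our instances with $n$ agents and an agent $i$ who changes last. Add $n+1$ agents who start with her opinion and trust her on everything. The depth grows by at most one, and the issue-wise majority now changes one round after $i$ does. So the count cannot safely be taken early.

The delay is caused by the update rule, since a stable profile can be found in $k$ rounds by a priority procedure in the spirit of [6]. In a cycle-unanimous instance, let each agent first commit to her initial values on her issues of depth $0$. In round $d$ she goes through her issues of depth $d$ in any order. She commits to her trustee's committed value if that is compatible with $\gamma$ and her earlier commitments, and to the opposite value otherwise.

After $k$ rounds all opinions are complete and consistent. If an agent's proposal in this final profile is consistent, then by induction all her commitments agree with it. The profile is therefore a fixed point of the BDP, though not necessarily the one the BDP would reach.

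## 5 Conclusions

Under unanimous cycles, individually rational vote copying always stabilizes (Proposition 1). For every non-elementary constraint, however, its worst-case duration grows with the product of depth and electorate size, and so can be quadratic in the number of voters (Theorem 1). On path-connected agendas the leading constant is the fractional dimension (Theorem 2). Apart from $p\leftrightarrow q$, we have not determined the leading constant for the remaining non-elementary constraints, which include budget constraints.

## Proofs

### Proof of Proposition 1

By induction on time, the agents on an $R_p$-cycle never change on $p$. Suppose $i$ makes consecutive changes on $p$ at times $t<t'$. Her trustee then holds opposite values on $p$ at times $t-1$ and $t'-1$, and so changes in between. Thus $i$ changes on $p$ at most once more often than her trustee, and hence at most $d_p(i)\le k$ times.

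Charge $w_p$ for each change on $p$, where $w$ is optimal in Definition 3. The total charge is at most $\tau(\gamma)nk$. In each round up to stabilization some agent moves between distinct models, which is charged at least $1$. ∎

### Proof of Proposition 2

An opinion is a single bit. An agent takes the bit of her two trustees when they agree, and otherwise keeps her own.

**Lower bound.** There are *ring agents* $v_1,\dots,v_{2H}$, with indices modulo $2H$, and *queue agents* $u_0,\dots,u_K$ and $u'_0,\dots,u'_K$. The agents $u_K,u'_K$ are gurus. Put $\epsilon(i)=0$ for $1\le i\le H$ and $\epsilon(i)=1$ for $H<i\le2H$. The other trustees are as follows.

| agent | trustee on $p$ | trustee on $q$ |
|---|---|---|
| $v_i$, $i$ odd | $v_{i-1}$ | $u'_{\epsilon(i)}$ |
| $v_i$, $i$ even | $u_{\epsilon(i)}$ | $v_{i-1}$ |
| $u_j$, $j<K$ | $u_{j+1}$ | $v_{jH-1}$ |
| $u'_j$, $j<K$ | $v_{jH-1}$ | $u'_{j+1}$ |

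On $p$, the depth is at most $K$ for the $u_j$, at most $K+1$ for even ring agents, at most $K+2$ for odd ones, and at most $K+3$ for the $u'_j$. The issue $q$ is symmetric.

Give $v_i$ the *phase* $i$, and give $u_j,u'_j$ the phase $jH$. For integers $t$, let $\omega(t)=\lfloor t/H\rfloor\bmod2$. An agent of phase $\varphi$ starts with $\omega(-\varphi)$. We claim that she holds $\omega(t-\varphi)$ for $0\le t\le KH$, where for $u_j,u'_j$ we also require $t<(K-j+1)H$. This is clear for the gurus.

Consider any other agent, of phase $\varphi$, and a step from $t$ to $t+1$ within her range. Her ring trustee has phase $\varphi-1$ modulo $2H$, so by induction holds $\omega(t+1-\varphi)$. If $H$ does not divide $t+1-\varphi$, this is the agent's own bit, and she keeps it.

Suppose $H$ divides $t+1-\varphi$. Her queue trustee has phase $\varphi-g$ modulo $2H$, for some $1\le g\le H$. Time $t$ is within that trustee's range. For a ring agent this holds because $t<KH$. For $u_j$ or $u'_j$ it holds because $t+1$ is a multiple of $H$, so $t<(K-j)H$. The queue trustee therefore holds $\omega(t-\varphi+g)=\omega(t+1-\varphi)$, and the agent adopts this bit.

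The claim follows, and $v_{2H}$ changes at time $KH$.

**Upper bound.** Suppose an agent changes to $v$ at time $t\ge2$. Both her trustees hold $v$ at $t-1$, but not both at $t-2$. So one of them changes to $v$ at $t-1$. A stabilization time $T$ thus requires $T$ changes to one and the same value. Each agent changes at most $k$ times, and so contributes at most $\lceil k/2\rceil$ of them. ∎

### Proof of Lemma 1

We use induction on $d=d_p(i)$. The case $d=0$ does not occur, so $t\ge2$. The proposal $Y_i^{t-1}$ is consistent and satisfies $a$. If $Y_i^{t-2}$ also satisfies $a$, it is inconsistent, since $a$ is false for $i$ at $t-1$. Then $i$ releases $a$ at $t$. Otherwise $a$ becomes true for $R_p(i)$ at time $t-1>d-1$, and the induction hypothesis applies. ∎

### Proof of Lemma 2

Assume that $\gamma$ is non-elementary and that $p\leftrightarrow q$ is not a minor. For a partition of the issues into $A$ and $B$, call $(x_A,y_B)$ and $(y_A,x_B)$ the *hybrids* of $x$ and $y$. In every minor of $\gamma$:

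$$\text{of the two hybrids of two models, at least one is a model.}\tag{2}$$

Otherwise, fix the issues on which $x,y$ agree, let $p$ choose between $x_A$ and $y_A$, and let $q$ choose between $x_B$ and $y_B$. This gives $p\leftrightarrow q$.

Let $C$ be the set of literals that entail $\gamma$. It contains no complementary pair, since $\gamma$ is not a tautology. Setting these literals to false gives a minor $\gamma'$, with $\gamma\equiv\bigvee C\vee\gamma'$. As $\gamma$ is non-elementary, $\gamma'$ is neither unsatisfiable nor a tautology. No literal on its issues entails it, since such a literal would belong to $C$. Let $D$ be the set of literals that $\gamma'$ entails.

**Case 1: $D\ne\emptyset$.** Then $C\neq\emptyset$, because $\gamma$ has no constant issue. Write $\gamma'\equiv\bigwedge D\wedge\gamma''$, where $\gamma''$ is over the remaining issues. The formula $\gamma''$ has no constant issue, and is not a tautology because $\gamma$ is non-elementary. So its models do not form a product set, and some hybrid of two models is inconsistent. By (2) the other hybrid is consistent.

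The substitution used for (2) now gives a constraint on two issues with exactly three models. After negating issues if necessary, it is $p\vee r$. Replacing the literals of $C$ by $s$ and those of $D$ by $q$ yields $\gamma_2$.

**Case 2: $D=\emptyset$.** We work with $\gamma'$. By (2) with $|A|=1$, each issue has a direction in which flipping it always preserves models. After negating issues, we may identify valuations with sets of accepted issues and assume that supersets of models are models.

Let $p$ be an issue that belongs to the largest number of models. If a model contains $q$ but not $p$, exchanging $q$ for $p$ gives a model. Indeed, suppose this failed once. By (2) with $A=\{p,q\}$, the opposite exchange would always preserve models, and $q$ would belong to more models than $p$.

As $\gamma'$ does not entail $p$, there is a minimal model $U$ with $p\notin U$. As $p$ does not entail $\gamma'$, the set $\{p\}$ is not a model. Choose a maximal $V\subseteq U$ such that $V\cup\{p\}$ is not a model. By the exchange property, $|U\setminus V|\ge2$. Split $U\setminus V$ into nonempty sets $A$ and $B$.

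Adding at most one of $\{p\},A,B$ to $V$ gives a non-model, by the choice of $V$ and the minimality of $U$. Adding at least two gives a model, by the maximality of $V$ and because $U$ is a model. Keep $p$, replace the issues of $A$ by $q$ and those of $B$ by $r$, set $V$ to true, and set the rest to false. The result is $\gamma_1$. ∎

### Proof of Lemma 3

Write valuations in the order $p,q,r$. Two gurus hold $110$ and $011$. For $\gamma_2$ they also reject $s$, and everybody else trusts one of them on $s$. Under both constraints, then, the proposals $110,011,111$ are consistent, and $000,100,010,001$ are not. The proposal $101$ will not occur.

There are $H$ modules, each consisting of the $6K+3\le9K$ agents below. An entry $p(i)$ means that the trustee on $p$ is $i$, and a constant means a guru with that value. Each agent starts with any model that has the stated value.

| agents | proposal | initial value |
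|---|---|---|
| $g_j$, $1\le j\le2K$ | $\big(p(g_{j+1}),\,q(B'_{\lceil j/2\rceil}),\,r(B_{\lceil j/2\rceil})\big)$ | $p=1$ iff $j$ is even |
| $e_j$, $1\le j\le K$ | $(p(e_{j-1}),1,1)$ | $p=0$ |
| $A_1$ | $(0,1,r(B))$ | $q=0$ |
| $A_j$, $2\le j\le K+1$ | $(p(e_K),q(A_{j-1}),0)$ | $q=0$ |
| $B_j$, $1\le j\le K+1$ | $(0,q(A_j),1)$ | $r=0$ |
| $B'_j$, $1\le j\le K+1$ | $(0,q(A_j),1)$ | $q=0$ |

Here $e_0=g_1$, and $g_{2K+1}$ is the guru $011$. The agent $B$ is the $B_{K+1}$ of the previous module, or the guru $011$ for the first module. The depths on $p,q,r$ are at most $3K+1$, $K+2$ and $2$.

Say that $A_j$, $B_j$ or $B'_j$ *fires* when her value in the last column becomes $1$. From the table:

- $A_1$ fires one round after $B$ first accepts $r$.
- For $j\ge2$, $A_j$ fires one round after the first time at which $A_{j-1}$ has fired and $e_K$ accepts $p$.
- $B_j$ and $B'_j$ fire one round after $A_j$.
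- Firing is never undone.
- $g_{2j-1}$ and $g_{2j}$ are blocked until $B_j,B'_j$ fire, and are never blocked afterwards.

Suppose $A_j$ fires at time $t$, with $j\le K$. Suppose also that at this time no later $A$-agent of the module has fired, and that $g_1,\dots,g_{2j-2}$ and all the $e_i$ reject $p$. This holds for $j=1$.

At time $t+2$, agent $g_{2j-1}$ accepts $p$ and $g_{2j}$ rejects it. This single acceptance moves one place per round, and reaches $e_K$ at time $t+2j+K$. One round later $A_{j+1}$ fires and $e_K$ rejects $p$ again. The supposition then holds for $j+1$.

So more than $K^2$ rounds pass between the firing of $A_1$ and that of $A_{K+1}$. Only then does the next module start. ∎

### Proof of Theorem 1

A path of $k$ agents who copy everything from a guru, and who start with an opinion different from hers, shows that $T_\gamma(n,k)\ge k$ for every $\gamma$.

**Claim 1.** Nobody is ever blocked, so there are no releases. Lemma 1 gives $T_\gamma(n,k)\le k$.

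**Claim 2.** A literal of the clause is never released, because every proposal satisfying it is consistent. By Lemma 1, it can become true for an agent of depth $d$ on its issue only at times $t\le d$.

A release at time $t$ requires some literal of the clause to become true at time $t-1$ for the trustee on its issue. That trustee has depth at most $k-1$, so $t\le k$. By Lemma 1 again, nobody changes after time $2k-1$.

For the lower bound, by (1) it suffices to treat $p\vee q$. A guru holding $11$ heads a path of $k-1$ agents, who start with $01$ and copy both issues. Agent $g$ starts with $01$. She trusts the end of this path on $p$, and a guru holding $10$ on $q$. She first rejects $q$ at time $k$. Behind her is a path of $k-1$ agents who start with $11$, copy $q$, and are gurus on $p$. The last of them changes at time $2k-1$. The instance has $2k+1$ agents and depth $k$.

**Claim 3.** The constraint of Example 1 is a minor of $C\vee D$, so $T_\gamma(n,k)\ge n-1$.

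As in Claim 2, no literal of $C$ becomes true for anybody after time $k$. Consider a release at a time $t\ge k+2$. The proposal at $t-2$ falsifies $C$, and hence so does the proposal at $t-1$. The latter therefore satisfies $D$. So no negation of a literal of $D$ is released after time $k+1$, and by Lemma 1 none becomes true after time $2k$.

After time $2k$, then, each agent changes at most once on each issue occurring in $C\vee D$. The restriction to these issues is itself a BDP, so it stabilizes by time $2k+mn$. There are no releases after time $2k+mn+1$, and Lemma 1 gives $T_\gamma(n,k)\le3k+mn$.

**Claim 4.** The upper bound is Proposition 1. For the lower bound we may assume $n\ge11$. By Lemma 2 and (1), three constraints remain. For $p\leftrightarrow q$, use Proposition 2 with
$$K=\min\{k-3,\lfloor n/8\rfloor\},\qquad H=\lfloor n/4\rfloor.$$
For $\gamma_1$ and $\gamma_2$, use Lemma 3 with
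$$K=\min\{\lfloor(k-1)/3\rfloor,\lfloor(n-2)/9\rfloor\},\qquad H=\lfloor(n-2)/(9K)\rfloor.$$
In both cases $K=\Omega(k)$, and the time obtained is $\Omega(nK)$. ∎

### Proof of Lemma 4

**Claim 1.** Let $b$ conditionally entail $a\ne b$, with witness $Z$. The definition excludes $a=\neg b$, so the two issues differ. Take models $y$ of $Z\cup\{b\}$ and $x$ of $Z\cup\{\neg a\}$. Then $y\models a$ and $x\models\neg b$. Since both satisfy $Z$, the set $Z$ does not mention the issue of $a$. Flipping $a$ in $y$ gives a valuation satisfying $Z$, $b$ and $\neg a$, which is inconsistent. So $a\to b$ is a link, and strong connectivity follows.

If no link were loose, $a$ would entail $b$ for every link $a\to b$. A path from $p$ to $\neg p$ would then make $p$ a constant issue.

**Claim 2.** Let $E_v$ be the set of issues on which $\gamma$ depends once $p$ is fixed to $v$. We need distinct representatives of $E_1$ and $E_0$. Both sets are nonempty, because links enter $p$ and $\neg p$. So the only obstacle is $E_0=E_1=\{q\}$, in which case $\gamma$ depends on $p$ and $q$ only.

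Links leave every literal, so $\gamma$ depends on every issue. Hence $m=2$. But then, for every link $a\to b$, the only valuation satisfying $\neg a\wedge b$ is inconsistent, so $b$ entails $a$. A path from $p$ to $\neg p$ again makes $p$ constant, a contradiction. ∎

### Gates and Copies

The remaining proofs use two kinds of agent.

A *copy* of $i$ starts with the opinion of $i$ and trusts her on all issues. She carries each signal of $i$ with delay $1$.

A *gate* is specified by a *mode* signal $\mu$ for which a bundle is given, two models $y,x$, and designated trustees, called *triggers*, on some issues. On all other issues her proposal agrees with $y$ when $\mu=1$ and with $x$ when $\mu=0$. To achieve this she trusts a guru where $y$ and $x$ agree, and the appropriate member of the bundle where they differ.

The *gate of a link* $a\to b$ has one trigger, on the issue of $a$, and uses the models $y,x$ of the link. The *loose gate* of a loose link uses $x'$ in place of $x$. Let $\alpha(t)$ be the truth value of $a$ for the trigger. Let $\beta(t)$, the *output*, be the truth value of $b$ for the gate. The definitions give:

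- **(G1)** If $\mu(t)=1$, then $\beta(t+1)=\max\{\beta(t),\alpha(t)\}$.
- **(G2)** If $\mu(t)=0$, then $\beta(t+1)\le\beta(t)$. In this case, moreover, $\beta(t+1)=0$ if $\alpha(t)=0$ for an ordinary gate, or if $\alpha(t)=1$ for a loose gate.

Either initial output can be arranged, since no issue is constant. On the issue of $b$, the gate's depth is at most one more than the depth of the mode bundle, whatever the depth of the trigger.

The *chain* along a walk of links has one gate per link, each serving as the trigger of the next. We may *pad* it with successive copies of its last gate. Fix a loose link $a^*\to b^*$. By Lemma 4, any literal can be joined to any literal by a walk of at most $\delta$ links that passes through this link. From $a^*$, the walk can be chosen to begin with it.

### Proof of Lemma 5

We use induction on $c$. For $c=0$ the gurus suffice. Let $c\ge1$ and, complementing if necessary, let $\sigma(0)=0$.

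Put $\eta(t)=\sigma(t+\rho)$. Let $\mu$ equal $1$ before time $t_1-\rho$, and equal $\eta$ from then on. The signal $\mu$ changes at the times $t_j-\rho$ for $j\ge2$, and $t_2-\rho\ge t_1>\rho$ if $c\ge2$. The steps it requires are at the times $(t_j-\rho)-(j-1)\rho=t_j-j\rho$, which are given. By induction we obtain a bundle for $\mu$ of depth at most $c-1$. Copies provide bundles for $\mu^{+1},\dots,\mu^{+(\delta-1)}$.

**Inserting the first change.** For each literal $b$, build a chain from $a^*$ to $b$ of length at most $\delta$. Its first gate is the loose gate of $a^*\to b^*$, triggered by the step at $t_1-\rho$, and its other gates are ordinary. The $i$-th gate has mode $\mu^{+(i-1)}$ and initial output $0$.

Before time $t_1-\rho$, the first gate has mode $1$ and trigger $0$, so her output stays $0$. From then on her trigger is $1$, and (G1) and (G2) give $\beta(t+1)=\mu(t)=\eta(t)$. So she carries $\eta^{+1}$.

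Inductively, the $i$-th gate has trigger $\eta^{+(i-1)}$. Her mode is $1$ until this trigger first changes, and equals the trigger from then on. By (G1) and (G2) she carries $\eta^{+i}$. Padding all chains to length $\delta$ gives a bundle for $\eta^{+\delta}$, of depth at most $c-1+\delta$.

**Reducing the depth.** Let $b$ be a literal on an issue $p$. Links leave both $b$ and $\neg b$, so there are models $y\models b$ and $x\models\neg b$ that both become inconsistent when $p$ is flipped. Take a gate with these models and mode $\eta^{+\delta}$, for whom $b$ is initially false. Her trigger, on $p$, is the carrier of $\mu$ on $b$.

Her proposal is consistent exactly when $\mu(t)=\eta^{+\delta}(t)$, and it then gives $b$ this common value. The changes of $\eta$ are more than $\delta$ apart, and $\mu=\eta$ from the first of them onwards. So the equality holds at every time at which $\eta^{+\delta}$ changes. The gate therefore carries $\eta^{+(\delta+1)}=\sigma$ on $b$, and her depth on $p$ is at most $c$.

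Each level of the induction adds $O(1)$ agents. All carriers have depth at most $c+O(1)$. Gates trust only carriers of the issue concerned, and sequences of copies have length at most $\delta$. So all depths are at most $c+O(1)$. ∎

### Proof of Lemma 6

Cut time into *phases*, beginning at time $0$ and at each time $e_j+\rho$. For $j\le c$, phase $j$ contains $t_j$ and ends with the *window* $[e_j,e_j+\rho)$. The last phase is infinite and has no window; put $t_{c+1}=\infty$. A phase is *rising* if $\sigma=0$ at its start, and *falling* otherwise. The phases and their types depend only on $v$ and the $e_j$.

The control signals are:

- $\nu$, which is $1$ exactly in the rising phases;
- $\mu$, which is $0$ exactly in the windows of falling phases;
- $\mu'$, which is $1$ exactly in the rising phases outside their windows;
- the analogues of $\mu$ and $\mu'$ with "rising" and "falling" exchanged.

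Each changes at most $c+1$ times, and only at the permitted times.

Take $a,a',y,y'$ from Lemma 4(2). We first build a chain from the literal $p$ to $a$ through the link $a^*\to b^*$. It is padded to length $\delta$ and triggered by the carrier of $\sigma$. Its last agent will satisfy two conditions.

- **(a)** In a rising phase $j$, the literal $a$ is false for her before time $t_j+\delta$, and true at that time.
- **(b)** In a falling phase $j$, she agrees with $y'$ on $a$ up to and including time $t_j+\delta$.

**Case 1: $y'\models a$.** All gates are ordinary and have mode $\mu$. We show that all outputs are $0$ at the start of a rising phase and $1$ at the start of a falling phase. The initial outputs are chosen accordingly.

In a rising phase $j$, by (G1), the $i$-th output becomes $1$ at time $t_j+i$. It stays $1$ up to the start of the next phase's window. This gives (a) and (b). During that window $\sigma=0$ and the mode is $0$. By (G2), the $i$-th output is $0$ from $i$ rounds after the window starts. Since $\delta<\rho$, all outputs are $0$ when the next phase begins.

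**Case 2: $y'\models\neg a$.** The gates before the link $a^*\to b^*$ are as in Case 1, and behave as shown there. For that link we use the loose gate. She and all later gates have mode $\mu'$. We show that their outputs, and those of the copies, are $0$ at the start of every phase. The initial outputs are chosen accordingly.

In a rising phase $j$, all modes are $1$ before time $e_j>t_j+\delta$, so (a) holds as before. In the window of this phase the loose gate has mode $0$ and trigger $1$. By (G2) her output is $0$ at time $e_j+1$, and it remains $0$ up to the start of the next rising phase. The later outputs become $0$ in turn before the window ends, and likewise remain $0$. This gives (b).

**The output.** Symmetrically, build a chain from $\neg p$ to $a'$, exchanging "rising" with "falling" and $y'$ with $y$. The output agent is a gate with mode $\nu$ and models $y,y'$, who starts with value $v$ on $p$. Her triggers, on the issues of $a$ and $a'$, are the last agents of the two chains.

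Consider a rising phase $j$ at whose start she rejects $p$. Apply (a) to the first chain and the analogue of (b) to the second. Before time $t_j+\delta$ her proposal is $y$ with $a$ flipped, so she is blocked. At time $t_j+\delta$ it is $y$, so she accepts $p$ at time $t_j+\rho$. All her proposals in this phase accept $p$, so she still accepts it when the next phase starts. Falling phases are symmetric.

Thus she carries $\sigma^{+\rho}$. Her trustee on $p$ belongs to the bundle for $\nu$, so her depth on $p$ is at most $\Delta+1$. The construction has $2\delta+1$ agents, each trusting only given agents or earlier ones. This gives the remaining depth bound. ∎

### Proof of Theorem 2

The upper bound is Proposition 1. For the lower bound, fix integers $\ell\ge1$, $H\ge2$ and a sufficiently large $K$.

**A long sequence of opinions.** Let $E$ be the number of unordered pairs of distinct models. By linear programming duality, there are weights $f_e\ge0$ on these pairs, with sum $\tau(\gamma)$, such that the pairs differing on any given issue have total weight at most $1$.

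Visit the pairs in turn. For each pair $e$, move to one of its members if necessary, and then switch $\lfloor f_e(K-E)\rfloor$ times between its two members. This gives models $z_0,\dots,z_L$, with consecutive ones distinct, along which each issue changes at most $K$ times. Moreover,

$$\tau(\gamma)(K-E)-E\le L\le mK.$$

Put $\Lambda=H(\ell+\rho)+\rho$. For $1\le j\le L$, let $z(t)=z_j$ when $(j-1)\Lambda<t\le j\Lambda$. Let $z(t)=z_0$ for $t\le0$, and $z(t)=z_L$ for $t>L\Lambda$.

We describe four components. We verify each on the assumption that its inputs behave as intended, and then discharge the assumptions together.

**The line.** There are $H$ blocks, each consisting of a *head* followed by $\ell-1$ successive copies. All these agents start with $z_0$. For $0\le h<H$, the agents of block $h$ have the *positions* $h(\ell+\rho),\dots,h(\ell+\rho)+\ell-1$.

The agent at position $u$ is intended to hold $z(t-u)$ at time $t$. She then changes from $z_{j-1}$ to $z_j$ at time

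$$(j-1)\Lambda+1+u\ \in\ \big[(j-1)\Lambda+1,\ j\Lambda-2\rho\big].\tag{3}$$

On each issue $p$, the first head trusts a carrier of the signal $t\mapsto z(t+1)(p)$. Every other head trusts, on $p$, the output of a repeater whose input is the last agent of the preceding block. If these trustees behave as intended, the head at position $u$ has the consistent proposal $z(t+1-u)$ at time $t$. So the whole line behaves as intended.

**The repeaters.** For issue $p$, apply Lemma 6 with $v=z_0(p)$ and with the times $j\Lambda-\rho$, for those $j$ with $z_j(p)\ne z_{j-1}(p)$. By (3), its timing conditions hold at every position. So all repeaters for $p$ can share the same five control bundles.

**The shared signals.** We need $5m$ control signals, and $m$ signals for the first head. Each has at most $K+1$ changes, all at times $j\Lambda-\rho$ or $j\Lambda$ with $1\le j\le L$. Since $\Lambda>3\rho$, Lemma 5 applies. It supplies bundles of depth at most $K+1$ using $O(K)$ agents. It requires bundles for $O(K)$ steps, all at times in $[\Lambda-2\rho,L\Lambda]$.

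**The steps.** We construct these step bundles, together with those for the times $\Lambda,2\Lambda,\dots,(L-1)\Lambda$. Let $t$ be one of the required times, so that $\rho<t\le L\Lambda$.

The times in (3) run from $1$ to $L\Lambda-2\rho$, and consecutive ones differ by at most $2\rho+1$. So some line agent $i$ changes, say from $z_{j-1}$ to $z_j$, at a time $t'$ with $\rho\le t-t'\le3\rho$. Choose a literal $a$ that is false in $z_{j-1}$ and true in $z_j$, and a link $a\to b$.

Take the gate of this link with trigger $i$ and initial output $0$. Her mode is the step at $(j-1)\Lambda$, or the constant $1$ if $j=1$. By (G2), her output is still $0$ at time $(j-1)\Lambda$. From then through time $t'-1$, agent $i$ holds $z_{j-1}$. By (G1), the gate therefore carries the step at $t'+1$.

Continue from $b$ to each literal by a chain of between $1$ and $\delta$ gates, with constant mode $1$ and initial output $0$. Pad each chain so that its last agent carries the step at $t$. This is possible because $t'+1+\delta\le t$. The last gate of each chain trusts a guru on her output issue, so the resulting bundle has depth $O(1)$. Each bundle costs $O(1)$ agents, and all of them together cost $O(K+L)=O(K)$.

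**Closing the loop.** Run each component separately on its intended inputs. We have shown that its outputs are then the intended ones. The resulting trajectories, taken together, satisfy the initial condition and the update rule of Definition 1 for every agent of the assembled instance. The process is deterministic, so they are its actual trajectories. By (3), the stabilization time is at least $L\Lambda-2\rho\ge LH\ell$.

**Size and depth.** The step bundles have depth $O(1)$, and the shared bundles have depth at most $K+1$. Repeater outputs have depth at most $K+2$, whatever the depth of their inputs. So line agents have depth at most $K+\ell+2$ on every issue. Every other non-guru is a gate who trusts only carriers of the issue concerned, or one of $O(1)$ successive copies of such a gate or of a guru. All these carriers have depth at most $K+\ell+O(1)$.

Hence the instance is acyclic. For some constant integer $\kappa$, it has depth at most $K+\ell+\kappa$ and at most $H(\ell+\kappa)+\kappa K$ agents. Choose

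$$\ell=\lceil\sqrt k\,\rceil,\qquad K=k-\ell-\kappa,\qquad H=\Big\lfloor\frac{n-\kappa k}{\ell+\kappa}\Big\rfloor .$$

These values are admissible once $k$ and $n/k$ exceed a constant. Otherwise the lower bound is trivial for large enough $c_\gamma$. Finally,

$$L\ge\tau(\gamma)\,k\,\big(1-O(k^{-1/2})\big),\qquad H\ell\ge n\,\big(1-O(k^{-1/2}+k/n)\big),$$

and multiplying the two bounds proves the theorem. ∎
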